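\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A single Neyman--Pearson statistic for $g$-probabilities\\ and other time-consistent hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. The known Neyman--Pearson lemmas for $g$-probabilities describe the optimal test at one fixed significance level. We ask whether one statistic is optimal at all levels. We consider two dominated, time-consistent sets of priors on an arbitrary filtration, whose log-likelihood ratios have jumps of size at most $\delta$. For small $\delta$, we prove that one $p$-value attains both minimax error probabilities at all levels, up to the factor $(1-2\sinh\delta)^{-1}$. This factor depends neither on the horizon nor on the shape of the sets, and its order in $\delta$ is sharp. In a Brownian filtration the $p$-value is exactly optimal, although a least favorable pair need not exist. Exact optimality is also proved for dependent observations whose conditional laws range over $2$-alternating neighborhoods. Finally, we obtain the corresponding result for constrained problems under quadratic $g$-expectations.

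\textbf{AMS subject classifications.} 62G35, 62F03, 60H10, 93E20

\section{Introduction}

A statistician who does not trust any single model replaces the null hypothesis and the alternative by sets of priors $\cQ_0$ and $\cQ_1$. At the significance level $\alpha$, the best test then solves the robust optimization problem
\begin{equation}\label{problem}
\beta(\alpha)=\inf\Big\{\sup_{Q\in\cQ_1}E^Q[1-\xi]\ :\ 0\le\xi\le1,\ \sup_{Q\in\cQ_0}E^Q[\xi]\le\alpha\Big\}.
\end{equation}
For simple hypotheses, the Neyman--Pearson lemma solves all these problems at once by thresholding one statistic. Thus data rejected at level $1\%$ are also rejected at level $5\%$, and there is a best $p$-value. For sets of priors this fails in general, already on a space with four points.

Huber \cite{huber} showed that it remains true for contamination and total variation neighborhoods. Huber and Strassen \cite{hs} extended this to sets described by $2$-alternating capacities. Their statistic is the likelihood ratio of a pair that is least favorable at every level. They also showed that, on a finite space, $2$-alternation is necessary for such a pair to exist against every simple alternative. The theory extends to independent observations, and Rieder \cite{rieder} developed its local asymptotic form. Schied \cite{schied} used least favorable measures in robust utility maximization and discussed their failure to exist in diffusion models. For Markov observations, Fau\ss, Zoubir and Poor \cite{fzp} studied minimax sequential tests, whose least favorable distributions depend on the data and on the cost coefficients.

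In dynamic models, the natural structural condition on a set of priors is time consistency, also called rectangularity or stability \cite{ce,delbaen,es}. In a Brownian filtration it leads to the $g$-expectations of Peng \cite{peng}. These lie outside the Huber--Strassen theory, since they are not Choquet integrals in general \cite{ccd}. Ji and Zhou \cite{jz} proved a Neyman--Pearson lemma for $g$-probabilities by terminal perturbation, and Luo, Schied and Xue \cite{lsx} treated quadratic generators. Related lemmas were obtained through convex duality by Cvitani\'c and Karatzas \cite{ck} and by Sun and Ji \cite{sj}. In all these results the optimal test compares two densities that depend on the level. They give no relation between the tests at different levels.

We show that time consistency can take the place of $2$-alternation. The least favorable pair is lost, but the single statistic survives.
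\begin{enumerate}
\item[(a)] Let the two hypotheses be stable, on any filtration, and let their log-likelihood ratios have jumps of size at most $\delta$, where $2\sinh\delta<1$. Put $\kappa=(1-2\sinh\delta)^{-1}$. Then there is a $p$-value $p$ with
\[
\sup_{Q\in\cQ_0}Q(p\le\alpha)\le\alpha,\qquad \sup_{Q\in\cQ_1}Q(p>\alpha)\le\kappa\,\beta(\alpha/\kappa)\qquad\text{for all }\alpha\in[0,1]
\]
(Theorem \ref{main}). The loss of power is at most $\kappa-1=2\delta+O(\delta^2)$, however many jumps there are. The order $\delta$ is sharp (Proposition \ref{sharp}).
\item[(b)] In a Brownian filtration $\delta=0$, so $p$ is exactly optimal. For bounded and separated sets of drifts, it requires no randomization and gives the unique optimal test at each level (Proposition \ref{brownian}).
\item[(c)] In discrete time, an exactly optimal $p$-value exists for jumps of any size, provided that the one-step conditional sets are $2$-alternating (Theorem \ref{dependent}). This extends the single statistic of Huber and Strassen to dependent observations.
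\item[(d)] For the constrained problem of \cite{lsx} with a decreasing loss function, the solutions can be chosen increasing in the budget (Proposition \ref{quadratic}).
\end{enumerate}

The main difficulty lies in (a). By duality, one has to replace finitely many pairs of priors by new pairs whose likelihood ratios do not cross. When the likelihood ratios are continuous, it suffices to pool two pairs when they meet. This is a dynamic version of the pooling of adjacent violators \cite{ayer}. With jumps, each pooling causes an error, and these errors can accumulate. We instead split one of two nearby pairs between its neighbors. The accumulated error then stays below a fixed fraction of the adjacent masses.

Section 2 formulates the problem and proves (a). Section 3 contains (b), (c) and (d), together with examples that have no least favorable pair.

\section{Problem formulation}

\subsection{Notation}

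Let $(\Omega,\cF_T,\{\cF_t\}_{t\in[0,T]},P)$ be a filtered probability space satisfying the usual conditions, with $\cF_0$ trivial. Discrete time is included by taking a filtration that is constant between integers. We write $E$ for the expectation under $P$ and $I_A$ for the indicator of $A$. Relations between random variables hold almost surely. For $Q\sim P$, the right-continuous density process is denoted by $D^Q$. This process and its left limits are strictly positive.

The set of randomized tests is
\[
U=\{\xi\in L^\infty(\cF_T):0\le\xi\le1\}.
\]
A family $(\xi_\alpha)_{\alpha\in[0,1]}$ in $U$ is \emph{nested} if $\xi_\alpha\le\xi_{\alpha'}$ whenever $\alpha\le\alpha'$. The set $\cN$ of nested families is convex, and it is compact in the product of the weak$^*$ topologies.

\subsection{Assumptions and model formulation}

Let $\cQ_0$ and $\cQ_1$ be nonempty sets of probability measures equivalent to $P$. We write $\cE_i[\xi]=\sup_{Q\in\cQ_i}E^Q[\xi]$ and define $\beta$ by \eqref{problem}. The function $\beta:[0,1]\to[0,1]$ is convex and nonincreasing.

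\begin{assumption}\label{stable}
For $i=0,1$ the following holds. If $Q,Q_1,\dots,Q_N\in\cQ_i$, if $\tau\le T$ is a stopping time, and if $w_1,\dots,w_N\ge0$ are $\cF_\tau$-measurable with sum one, then
\begin{equation}\label{paste}
D^Q_\tau\sum_{k=1}^N w_k\frac{D_T^{Q_k}}{D_\tau^{Q_k}}
\end{equation}
is the density of a member of $\cQ_i$.
\end{assumption}

This is the convex form of stability under pasting \cite{delbaen,zitkovic}. Taking $\tau=0$ shows that $\cQ_i$ is convex.

\begin{assumption}\label{jumps}
There are an event $G\in\cF_T$ and a constant $\delta\ge0$ with $2\sinh\delta<1$ such that, for each $Q\in\cQ_0$ and $Q'\in\cQ_1$, almost surely on $G$ all jumps of $\log(D^{Q'}/D^{Q})$ have absolute value at most $\delta$.
\end{assumption}

The basic case is $G=\Omega$. A smaller event allows for rare large jumps. We set
\[
\kappa=\frac1{1-2\sinh\delta},\qquad \varepsilon=\kappa-1=2\kappa\sinh\delta .
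\]

Nested families and $p$-values are equivalent objects. Suppose that $(\xi_\alpha)\in\cN$ satisfies $\cE_0[\xi_\alpha]\le\alpha$ for all $\alpha$. Adjoin a variable $\zeta$ that is uniform on $(0,1)$ and independent of $\cF_T$ under every prior, and put
\begin{equation}\label{pvalue}
p=\inf\{\alpha\in\mathbb{Q}\cap[0,1]:\xi_\alpha>\zeta\}\wedge1 .
\end{equation}
For rational $\alpha'\in(\alpha,1]$ we have $\{\xi_\alpha>\zeta\}\subset\{p\le\alpha\}\subset\{\xi_{\alpha'}>\zeta\}$. Hence
\[
\sup_{Q\in\cQ_0}Q(p\le\alpha)\le\alpha,\qquad\sup_{Q\in\cQ_1}Q(p>\alpha)\le\cE_1[1-\xi_\alpha].
\]
Conversely, any $p$-value gives the nested family $\xi_\alpha=P(p\le\alpha\,|\,\cF_T)$.

\begin{definition}
A nested family is uniformly optimal if $\cE_0[\xi_\alpha]\le\alpha$ and $\cE_1[1-\xi_\alpha]=\beta(\alpha)$ for all $\alpha\in[0,1]$.
\end{definition}

\subsection{The rebalancing method}

The following theorem is our main result.

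\begin{theorem}\label{main}
Under Assumptions \ref{stable} and \ref{jumps}, there is a nested family $(\xi_\alpha)$ such that
\begin{equation}\label{mainbound}
\cE_0[\xi_\alpha]\le\alpha,\qquad \cE_1[1-\xi_\alpha]\le\kappa\,\beta(\alpha/\kappa)+\cE_1[I_{G^c}],\qquad\alpha\in[0,1].
\end{equation}
In particular, $\cE_1[1-\xi_\alpha]\le\beta(\alpha)+\varepsilon+\cE_1[I_{G^c}]$. If the likelihood ratios are continuous, there is a uniformly optimal nested family.
\end{theorem}

The proof rests on two lemmas. The first is deterministic. Fix positive numbers $a_1,\dots,a_N$ and $b_1,\dots,b_N$, and let
\[
S_k=\sum_{i\le k}(a_i,b_i)\in\R^2,\qquad k=0,\dots,N.
\]

\begin{definition}\label{config}
A configuration of length $n\ge1$ consists of
\begin{itemize}
\item vectors $x_j=(u_j,v_j)\in\R_+^2$, $0\le j\le n+1$, with sum $S_N$, such that $v_0=u_{n+1}=0$ and $u_j,v_j>0$ for $1\le j\le n$;
\item vectors $m^0\le m^1\le\dots\le m^n$ in $[0,1]^N$, each with nonincreasing entries;
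\item numbers $e_j,e_j'\in[0,\varepsilon]$, $0\le j\le n$.
\end{itemize}
With $M_j=\sum_i m^j_i(a_i,b_i)$, these are required to satisfy
\begin{equation}\label{invariant}
x_0+\dots+x_j=M_j+(e_ju_{j+1},\,-e'_jv_j),\qquad 0\le j\le n .
\end{equation}
The configuration is ordered if the ratios $\lambda_j=u_j/v_j$ satisfy $\lambda_1\ge\dots\ge\lambda_n$.
\end{definition}

Since $m^j$ has nonincreasing entries in $[0,1]$, the point $M_j$ is a convex combination of $S_0,\dots,S_N$. Thus \eqref{invariant} says that each partial sum of the $x_j$ is close to this convex hull, with an error controlled by the two adjacent vectors. By the \emph{ray} of $x_j$ we mean $\R_+x_j$ for $1\le j\le n$. The rays of $x_0$ and $x_{n+1}$ are $\R_+(1,0)$ and $\R_+(0,1)$.

\begin{lemma}\label{removal}
Suppose that an ordered configuration satisfies $\lambda_j/\lambda_{j+1}\le e^{2\delta}$ for some $1\le j<n$. Then one of $x_j,x_{j+1}$ can be split into two vectors on the rays of its two neighbors, in such a way that adding these parts to the neighbors gives the vectors of an ordered configuration of length $n-1$.
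\end{lemma}

\begin{proof}
Put $r=\lambda_j/\lambda_{j+1}\in[1,e^{2\delta}]$. The product of $v_{j+1}/v_j$ and $u_j/u_{j+1}$ is $r$, so one of them is at most $\sqrt r$. Definition \ref{config} is invariant under exchanging the two coordinates and reversing the order of the indices $i$ and $j$. This replaces $m^j$ by $1-m^{n-j}$ read backwards, and $(e_j,e'_j)$ by $(e'_{n-j},e_{n-j})$. We may therefore assume that $v_{j+1}\le\sqrt r\,v_j$. Then
\begin{equation}\label{light}
(1+\varepsilon)\Big(1-\frac1r\Big)v_{j+1}\le\kappa\Big(\sqrt r-\frac1{\sqrt r}\Big)v_j\le\varepsilon v_j .
\end{equation}

For $\sigma\in[0,1]$, write $x_{j+1}=x'+x''$ with
\[
x'=\sigma\,(u_{j+1},\,v_{j+1}/r),\qquad x''=\big((1-\sigma)u_{j+1},\,(1-\sigma/r)v_{j+1}\big).
\]
The vector $x'$ lies on the ray of $x_j$. If $r=1$, take $\sigma=1$, so that $x''=0$. If $r>1$, the ratio of the coordinates of $x''$ decreases continuously from $\lambda_{j+1}$ to $0$ as $\sigma$ goes from $0$ to $1$. We choose $\sigma$ so that $x''$ lies on the ray of $x_{j+2}$.

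Replace $x_j,x_{j+1},x_{j+2}$ by the two vectors $x_j+x'$ and $x_{j+2}+x''$. Replace $m^j,m^{j+1}$ by the single vector $(1-\sigma)m^j+\sigma m^{j+1}$. The total sum, the remaining rays and all monotonicity requirements are preserved. It remains to check \eqref{invariant}.

Write $X_l=x_0+\dots+x_l$. The only new partial sum is
\[
X_j+x'=(1-\sigma)X_j+\sigma X_{j+1}-\big(0,\ \sigma(1-1/r)v_{j+1}\big).
\]
Its difference from $(1-\sigma)M_j+\sigma M_{j+1}$ is $(d,-d')$, where
\begin{align*}
d&=(1-\sigma)e_ju_{j+1}+\sigma e_{j+1}u_{j+2},\\
d'&=(1-\sigma)e'_jv_j+\sigma e'_{j+1}v_{j+1}+\sigma(1-1/r)v_{j+1}.
\end{align*}
We have $0\le d\le\varepsilon\big(u_{j+2}+(1-\sigma)u_{j+1}\big)$. By \eqref{light},
\begin{align*}
0\le d'&\le\varepsilon\Big(v_j+\frac\sigma r v_{j+1}\Big)+\sigma\Big[(1+\varepsilon)\Big(1-\frac1r\Big)v_{j+1}-\varepsilon v_j\Big]\\
&\le\varepsilon\Big(v_j+\frac\sigma r v_{j+1}\Big).
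\end{align*}
These bounds are $\varepsilon$ times the first coordinate of $x_{j+2}+x''$ and $\varepsilon$ times the second coordinate of $x_j+x'$. So \eqref{invariant} holds at the new partial sum, with coefficients in $[0,\varepsilon]$.

At every other partial sum, $X_l-M_l$ is unchanged and the adjacent vectors can only have grown. There \eqref{invariant} holds after decreasing $e_l$ or $e'_l$ if necessary.
\end{proof}

We now let the numbers $a_i$ and $b_i$ move as density processes.

\begin{lemma}\label{pathwise}
Suppose that Assumptions \ref{stable} and \ref{jumps} hold. For $1\le k\le N$, let $Q_k\in\cQ_0$, $Q'_k\in\cQ_1$ and $s_k,s'_k>0$, with $s_1/s'_1\ge\dots\ge s_N/s'_N$. Put $a_k=s_kD^{Q_k}$ and $b_k=s'_kD^{Q'_k}$. Then there are $\hat Q_k\in\cQ_0$ and $\hat Q'_k\in\cQ_1$ such that, on $G$,
\begin{equation}\label{key}
\min_{0\le k\le N}\Big(\sum_{i\le k}b_i(T)+\sum_{i>k}a_i(T)\Big)\le\kappa\sum_{k=1}^N\min\big(s_kD_T^{\hat Q_k},\,s'_kD_T^{\hat Q'_k}\big).
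\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: Moving a configuration.} Suppose that at a stopping time $\tau$ we have an $\cF_\tau$-measurable configuration for the numbers $a_i(\tau),b_i(\tau)$. Put $m^{-1}=(0,\dots,0)$ and $m^{n+1}=(1,\dots,1)$, and let $e_j=e'_j=0$ for $j=-1,n+1$. Taking differences shows that \eqref{invariant} and $\sum_jx_j=S_N$ are equivalent to
\begin{equation}\label{system}
\left\{\begin{aligned}
(1+e_{j-1})u_j&=\sum_i(m^j_i-m^{j-1}_i)a_i+e_ju_{j+1},\\
(1+e'_j)v_j&=\sum_i(m^j_i-m^{j-1}_i)b_i+e'_{j-1}v_{j-1},
\end{aligned}\right.\qquad 0\le j\le n+1 .
\end{equation}
Keep $n,m^j,e_j,e'_j$ fixed after $\tau$, and define $x_j(t)$ by \eqref{system} with $a_i=a_i(t)$ and $b_i=b_i(t)$.

The first system is solved downwards in $j$ and the second upwards. Hence each $u_j$ is a linear combination of the $a_i$, and each $v_j$ is a linear combination of the $b_i$, with nonnegative $\cF_\tau$-measurable coefficients. Such a combination is either identically zero or strictly positive. We therefore have a configuration at every time $t\ge\tau$, although it need not stay ordered.

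For $1\le j\le n$, the factor $u_j(t)/u_j(t-)$ is a convex combination of the factors $a_i(t)/a_i(t-)$. The same holds for $v_j$ and the $b_i$. By Assumption \ref{jumps}, on $G$ the jumps of $\log\lambda_j$ have absolute value at most $\delta$.

\emph{Step 2: Keeping it ordered.} At time $0$, start with $n=N$, $x_0=x_{N+1}=0$, $x_k=(s_k,s'_k)$, $m^j_i=I_{\{i\le j\}}$ and $e_j=e'_j=0$. This configuration is ordered.

Move it as in Step 1 until the first time at which $\lambda_j/\lambda_{j+1}\le e^{2\delta}$ for some $1\le j<n$. If it is ordered at that time, apply Lemma \ref{removal} with the smallest such $j$, and restart from the new configuration. The choices in that lemma can be made by a fixed Borel rule. If the configuration is not ordered at that time, or if there is no such time, keep its coefficients until $T$. Several removals may occur at the same time, and there are at most $N-1$ in total.

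On $G$, the configuration is always ordered. Indeed, removals preserve the order. If a stopping time above is strictly later than the preceding restart, all quotients $\lambda_j/\lambda_{j+1}$ have left limits at least $e^{2\delta}$ there. By Step 1 they are still at least $1$ after the jump.

\emph{Step 3: The new priors.} We assign to each index $k$ a share $c_{kj}\ge0$ of each vector $x_j$, with $\sum_kc_{kj}=1$, and set
\[
(\hat a_k,\hat b_k)=\sum_jc_{kj}x_j .
\]
Initially $k$ owns all of $x_k$, and the shares of the two zero vectors are arbitrary. Shares stay fixed between removals. At a removal, $k$ keeps its share of both parts of the split vector. Each part is added to a vector on the same ray, so the resulting holdings of $k$ are again shares of the new vectors. Thus a removal does not change $(\hat a_k,\hat b_k)$.

Consequently there are stopping times $0=\tau_0\le\dots\le\tau_N=T$ such that
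\[
\hat a_k=\sum_i\gamma^l_ia_i\quad\text{on }[\tau_l,\tau_{l+1}],
\]
with $\cF_{\tau_l}$-measurable $\gamma^l_i\ge0$. Since $\hat a_k(0)=s_k$, this process is strictly positive. Apply \eqref{paste} successively at $\tau_0,\tau_1,\dots$, with weights $w_i=\gamma^l_ia_i(\tau_l)/\hat a_k(\tau_l)$. This gives $\hat a_k(T)=s_kD_T^{\hat Q_k}$ for some $\hat Q_k\in\cQ_0$. In the same way, $\hat b_k(T)=s'_kD_T^{\hat Q'_k}$ for some $\hat Q'_k\in\cQ_1$.

\emph{Step 4: The terminal inequality.} We work at time $T$ on $G$. Consider the affine function
\[
\ell(u,v)=v-u+\sum_ia_i(T).
\]
The left side of \eqref{key} is $\min_k\ell(S_k)$. Let $j\in\{0,\dots,n\}$ be the number of indices $1\le l\le n$ with $\lambda_l\ge1$. Since the configuration is ordered and $v_0=u_{n+1}=0$,
\[
\Sigma:=\sum_{l=0}^{n+1}\min(u_l,v_l)=\sum_{l\le j}v_l+\sum_{l>j}u_l=\ell(x_0+\dots+x_j).
\]
In particular, $u_{j+1}+v_j\le\Sigma$. As $M_j$ is a convex combination of the $S_k$, equation \eqref{invariant} gives
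\[
\min_k\ell(S_k)\le\ell(M_j)=\Sigma+e_ju_{j+1}+e'_jv_j\le(1+\varepsilon)\Sigma .
\]
Finally,
\[
\sum_k\min(\hat a_k,\hat b_k)\ge\sum_k\sum_lc_{kl}\min(u_l,v_l)=\Sigma .
\]
This proves \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\bar\beta(\alpha)=\kappa\beta(\alpha/\kappa)+\cE_1[I_{G^c}]$, which is a convex function. Condition \eqref{mainbound} is the system
\[
E^Q[\xi_\alpha]\le\alpha,\qquad E^{Q'}[1-\xi_\alpha]\le\bar\beta(\alpha),\qquad \alpha\in[0,1],\ Q\in\cQ_0,\ Q'\in\cQ_1,
\]
of continuous affine inequalities on the compact convex set $\cN$. Such a system is solvable if every finite nonnegative combination of its inequalities is solvable. This follows from the finite intersection property and separation in finite dimensions.

Since $\cQ_0$ and $\cQ_1$ are convex, it suffices to prove the following. Given $\alpha_1<\dots<\alpha_N$, priors $Q_k\in\cQ_0$ and $Q'_k\in\cQ_1$, and weights $s_k,s'_k\ge0$, there are tests $\xi_1\le\dots\le\xi_N$ with
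\begin{equation}\label{combination}
\sum_k\big(s_kE^{Q_k}[\xi_k]+s'_kE^{Q'_k}[1-\xi_k]\big)\le\sum_k\big(s_k\alpha_k+s'_k\bar\beta(\alpha_k)\big).
\end{equation}
The minimum of the left side is continuous in the weights, so we may take them positive. We use induction on $N$ and distinguish two cases. For $N=1$ only the second occurs.

\emph{Case 1: $s_k/s'_k<s_{k+1}/s'_{k+1}$ for some $k$.} Replace these two indices by one, with weights $s=s_k+s_{k+1}$ and $s'=s'_k+s'_{k+1}$, and with
\[
Q=\frac{s_kQ_k+s_{k+1}Q_{k+1}}s,\quad Q'=\frac{s'_kQ'_k+s'_{k+1}Q'_{k+1}}{s'},\quad \alpha=\frac{s'_k\alpha_k+s'_{k+1}\alpha_{k+1}}{s'} .
\]
Convexity gives $s'\bar\beta(\alpha)\le s'_k\bar\beta(\alpha_k)+s'_{k+1}\bar\beta(\alpha_{k+1})$. Since $s'_{k+1}/s'<s_{k+1}/s$, we also have $s\alpha\le s_k\alpha_k+s_{k+1}\alpha_{k+1}$. The induction hypothesis therefore yields \eqref{combination}, with $\xi_k=\xi_{k+1}$.

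\emph{Case 2: $s_1/s'_1\ge\dots\ge s_N/s'_N$.} Apply Lemma \ref{pathwise}. On $G$, let $k^*$ be the smallest minimizer on the left side of \eqref{key}. On $G^c$, let $k^*=N$. For the tests $\xi_k=I_{\{k>k^*\}}$, the left side of \eqref{combination} is at most
\[
\kappa\sum_kE\big[\min(s_kD_T^{\hat Q_k},s'_kD_T^{\hat Q'_k})\big]+\sum_ks'_kQ'_k(G^c).
\]
For any $\xi\in U$ with $\cE_0[\xi]\le\alpha_k/\kappa$,
\[
E\big[\min(s_kD_T^{\hat Q_k},s'_kD_T^{\hat Q'_k})\big]\le s_kE^{\hat Q_k}[\xi]+s'_kE^{\hat Q'_k}[1-\xi]\le s_k\alpha_k/\kappa+s'_k\cE_1[1-\xi].
\]
Taking the infimum over $\xi$ proves \eqref{combination}, and hence \eqref{mainbound}.

Convexity of $\beta$ gives $\kappa\beta(\alpha/\kappa)\le\beta(\alpha)+\varepsilon\beta(0)\le\beta(\alpha)+\varepsilon$, which is the second assertion. The last one is the case $\delta=0$, $G=\Omega$.
\end{proof}

A loss of order $\delta$ can already occur in one period.

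\begin{proposition}\label{sharp}
For every $\delta>0$ with $2\sinh\delta<1$, there is a one-period model with four states that satisfies Assumptions \ref{stable} and \ref{jumps} with $G=\Omega$ and has the following property. Every nested family with $\cE_0[\xi_\alpha]\le\alpha$ for all $\alpha$ satisfies $\cE_1[1-\xi_\alpha]\ge\beta(\alpha)+\delta/192$ for some $\alpha$.
\end{proposition}

\begin{proof}
On $\{1,2,3,4\}$, let $P=(1,1,4,6)/12$ and $\cQ_0=\{P\}$. The functions
\[
k_1=(4,0,1,-4/3),\qquad k_2=(0,4,2,-2)
\]
have mean zero. Put $\eta=\delta/4$, and let $\cQ_1$ be the convex hull of the measures with densities $1+\eta k_1$ and $1+\eta k_2$. These densities lie in $[1-2\eta,1+4\eta]\subset[e^{-\delta},e^\delta]$. In one period, Assumption \ref{stable} reduces to convexity.

The worst-case power of $\xi$ is $E[\xi]+\eta\min_iE[k_i\xi]$. The test $I_{\{1,2\}}$ has size $2/12$ and power $(2+4\eta)/12$. The test $I_{\{1,3\}}$ has size $5/12$ and power $(5+8\eta)/12$. Now let $\xi\le\xi'$ have sizes at most $2/12$ and $5/12$. Then
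\begin{align*}
E\Big[\frac{k_1+k_2}2\,\xi\Big]&=\frac32E[\xi]+E\Big[\frac{k_1+k_2-3}2\,\xi\Big]\le\frac{7+\xi(2)}{24},\\
E[k_1\xi']&=\frac12E[\xi']+E\Big[\Big(k_1-\frac12\Big)\xi'\Big]\le\frac{16-\xi'(2)}{24}.
\end{align*}
The two right sides add up to at most $23/24$. Hence the sum of the powers of $\xi$ and $\xi'$ falls short of the optimal sum by at least $\eta/24$. One of the two tests loses at least $\eta/48=\delta/192$.
\end{proof}

\begin{remark}
The same example can be placed on Wiener space by using a partition into four events. All likelihood ratios are then continuous, and the loss is unchanged, since tests can be conditioned on the partition. So Assumption \ref{stable} cannot be weakened to convexity. We do not know whether a factor independent of the horizon exists for every finite $\delta$.
\end{remark}

\section{Applications and extensions}

\subsection{Neyman--Pearson lemma for $g$-probabilities}

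Let the filtration be generated by a $d$-dimensional Brownian motion $W$. For $i=0,1$, let $K^i_t(\omega)\subset\R^d$ be progressively measurable, uniformly bounded, nonempty, convex and compact sets. Let $\cQ_i$ consist of the measures with densities
\[
\exp\Big(\int_0^T\theta_t\,dW_t-\frac12\int_0^T|\theta_t|^2dt\Big),\qquad\theta\text{ progressive},\ \theta_t\in K^i_t .
\]
By \cite{ce}, these densities form a weakly compact subset of $L^1$, and $\cE_i$ is the $g$-expectation with generator $g_i(t,z)=\max_{\theta\in K_t^i}\theta\cdot z$. We write $P_{g_i}(A)=\cE_i[I_A]$.

After $\tau$, the drift corresponding to \eqref{paste} is a convex combination of the drifts of the $Q_k$. Thus Assumption \ref{stable} holds, and Theorem \ref{main} gives a uniformly optimal nested family. For separated hypotheses the result takes the classical form.

\begin{proposition}\label{brownian}
Suppose that $\operatorname{dist}(K^0_t,K^1_t)\ge c$ for a constant $c>0$. Then there is an $\cF_T$-measurable random variable $p$ such that, for every $\alpha\in(0,1)$, the test $I_{\{p\le\alpha\}}$ is the unique solution of \eqref{problem}. Moreover,
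\[
P_{g_0}(p\le\alpha)=\alpha,\qquad P_{g_1}(p>\alpha)=\beta(\alpha).
\]
\end{proposition}

\begin{proof}
We first show that $L=D_T^{Q'}/D_T^{Q}$ has no atoms for $Q\in\cQ_0$ and $Q'\in\cQ_1$. We can write
\[
\log L=\int_0^T\gamma_t\,dW^Q_t-\frac12\int_0^T|\gamma_t|^2dt,
\]
where $W^Q$ is a $Q$-Brownian motion, $\gamma$ is bounded and $|\gamma|\ge c$. Fix $x\in\R$ and put $Z=\log L-x$. For $t$ close to $T$, the conditional variance of $Z$ given $\cF_t$ is at least $c^2(T-t)/2$. Its conditional fourth central moment is at most a constant times $(T-t)^2$. The Cauchy--Schwarz inequality therefore gives a constant $c'>0$ with
\[
Q(Z\ne0\,|\,\cF_t)\ge\frac{E^Q[Z^2|\cF_t]^2}{E^Q[Z^4|\cF_t]}\ge c'.
\]
As $t\uparrow T$, the left side tends to $I_{\{Z\ne0\}}$. Hence $Q(Z=0)=0$.

Let $\xi$ be optimal at level $\alpha\in(0,1)$, and let $-\lambda\le0$ be a subgradient of $\beta$ at $\alpha$. Then $\xi$ minimizes $\lambda\cE_0[\xi]+\cE_1[1-\xi]$ over $U$. By weak compactness and the minimax theorem, there are $Q\in\cQ_0$ and $Q'\in\cQ_1$ such that $\xi$ also minimizes $E[\lambda D_T^Q\xi+D_T^{Q'}(1-\xi)]$. By the first paragraph, $\xi=I_{\{L>\lambda\}}$.

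The optimal tests thus form a convex set of indicators, so there is only one. Its size is $\alpha$, since otherwise $\xi+w(1-\xi)$ would be another optimal test for small $w>0$. Finally, apply \eqref{pvalue} to the family of Theorem \ref{main}. Since $\xi_\alpha$ is an indicator for $0<\alpha<1$, the variable $p$ does not depend on $\zeta$.
\end{proof}

The pair $(Q,Q')$ in this proof depends on $\alpha$, and this cannot be avoided. Call a pair \emph{least favorable} if the error curve for testing $Q$ against $Q'$ equals $\beta$ at all levels. The next example compares two divergences, an argument also used in \cite{schied}.

\begin{proposition}\label{nolfp}
Under the hypotheses of Proposition \ref{brownian}, a least favorable pair need not exist.
\end{proposition}

\begin{proof}
Take $d=1$, $T=2$ and $K^0_t=\{0\}$, so that $\cQ_0=\{P\}$. For $t\le1$, let $K^1_t=[1,2]$. For $t>1$, let $K^1_t=\{10\}$ on $\{W_1<0\}$ and $K^1_t=\{1\}$ otherwise.

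Suppose that $(P,Q^*)$ is least favorable. Then $E[\min(\lambda,D_T^{Q^*})]\ge E[\min(\lambda,D_T^Q)]$ for all $\lambda>0$ and $Q\in\cQ_1$. So $D_T^{Q^*}$ is smallest in the convex order, and $Q^*$ minimizes both $E[-\log D_T^Q]$ and $E[D_T^Q\log D_T^Q]$.

The first quantity is $\frac12E\int_0^2\theta_t^2dt$. Its only minimizer has $\theta=1$ on $[0,1]$. For a drift equal to a constant $\theta$ on $[0,1]$, twice the second quantity is
\[
\theta^2+1+99\,\Phi(-\theta),
\]
where $\Phi$ is the standard normal distribution function. This exceeds $17$ at $\theta=1$ and is below $8$ at $\theta=2$, a contradiction.
\end{proof}

\subsection{Robust tests for dependent observations}

Let time be discrete, $t=0,\dots,T$. For $i=0,1$ and $t<T$, let $\mathcal C^i_t$ be a nonempty set of nonnegative $\cF_{t+1}$-measurable variables $Z$ with $E[Z|\cF_t]=1$. We assume that it is closed under convex combinations with $\cF_t$-measurable weights. It describes the possible laws of the next observation given the past.

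Let $\cQ_i$ consist of the measures with densities $Z_0\cdots Z_{T-1}$, where $Z_t\in\mathcal C_t^i$. The usual backward induction (see \cite{es}) gives
\[
\cE_i=\rho^i_0\circ\dots\circ\rho^i_{T-1},\qquad\rho^i_t(Y)=\operatorname*{ess\,sup}_{Z\in\mathcal C^i_t}E[ZY|\cF_t].
\]
If all $Z$ are strictly positive, Assumption \ref{stable} holds. Theorem \ref{main} then applies whenever a single observation carries little information. For example, suppose that $|\log(Z'/Z)|\le c/\sqrt T$ for all $Z\in\mathcal C^0_t$ and $Z'\in\mathcal C^1_t$. Then one $p$-value is within $2c/\sqrt T+O(1/T)$ of the minimax power at every level. No stationarity, mixing or convergence of experiments is needed.

For the neighborhoods of classical robust statistics there is no loss at all, whatever the size of the jumps. We call $\rho^i_t$ \emph{submodular} if
\begin{equation}\label{submodular}
\rho^i_t(Y\wedge Y')+\rho^i_t(Y\vee Y')\le\rho^i_t(Y)+\rho^i_t(Y'),\qquad Y,Y'\in L^\infty(\cF_{t+1}).
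\end{equation}
This holds when $\rho^i_t$ is the Choquet integral of a $2$-alternating conditional capacity. Examples are the dominated contamination, total variation and density band neighborhoods of a transition kernel. In the next theorem the priors need only be absolutely continuous with respect to $P$.

\begin{theorem}\label{dependent}
If all $\rho^0_t$ and $\rho^1_t$ are submodular, there is a uniformly optimal nested family.
\end{theorem}

\begin{proof}
We combine backward induction with a lattice argument in the manner of Topkis \cite{topkis}.

\emph{Step 1: A strictly convex problem.} Fix $\eta\in(0,1)$ and put
\[
h(x)=1-x+\eta(1-x)^2,\qquad\tilde\rho^i_t=(1-\eta)\rho^i_t+\eta E[\,\cdot\,|\cF_t].
\]
The maps $\tilde\rho^i_t$ are submodular. Let $\tilde\cE^i_t=\tilde\rho^i_t\circ\dots\circ\tilde\rho^i_{T-1}$, with $\tilde\cE^i_T$ the identity. These maps are local and convex with respect to $\cF_t$-measurable weights. They have the Fatou property, and
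\begin{equation}\label{strict}
\tilde\cE^i_t[Y]-\tilde\cE^i_t[Y']\ge\eta^TE[Y-Y'|\cF_t]\qquad\text{if }Y\ge Y'.
\end{equation}

For $\cF_t$-measurable $y\in U$, minimize $\tilde\cE^1_t[h(\xi)]$ over all $\xi\in U$ with $\tilde\cE^0_t[\xi]\le y$. The feasible set is nonempty, bounded, closed and convex in $L^2$. The expectation of the objective is convex and lower semicontinuous, so it has a minimizer. By locality, this minimizer also minimizes the objective almost surely. It is unique by \eqref{strict} and the strict convexity of $h$. Denote it by $\xi_t(y)$ and the minimal value by $V_t(y)$. Both depend locally on $y$.

The constraint is binding. Indeed, with $\xi=\xi_t(y)$ and $w=y-\tilde\cE^0_t[\xi]$, the test $\xi+w(1-\xi)$ is feasible and no worse. By uniqueness, $\xi=1$ on $\{w>0\}$, which forces this event to be null.

It follows that $E[(\xi_t(y)-\xi_t(y'))^2|\cF_t]>0$ on $\{y\ne y'\}$. Mixing the two minimizers and using \eqref{strict}, we see that $V_t$ is strictly convex with respect to $\cF_t$-measurable weights. Since $V_t$ is nonincreasing, it is also strictly decreasing.

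\emph{Step 2: Monotonicity.}  We prove by backward induction that $y\le y'$ implies $\xi_t(y)\le\xi_t(y')$. This holds at $T$, since $\xi_T(y)=y$. For $t<T$, put
\[
Y=\tilde\cE^0_{t+1}[\xi_t(y)],\qquad Y'=\tilde\cE^0_{t+1}[\xi_t(y')].
\]
Then $\tilde\rho^0_t(Y)=y$ and $\tilde\rho^0_t(Y')=y'$. Uniqueness gives $\xi_t(y)=\xi_{t+1}(Y)$ and $\xi_t(y')=\xi_{t+1}(Y')$. So it suffices to show that $Y\le Y'$.

For every $\cF_{t+1}$-measurable $Y''\in U$,
\[
V_t(\tilde\rho^0_t(Y''))\le\tilde\rho^1_t(V_{t+1}(Y'')),
\]
with equality for $Y$ and $Y'$. Let $a=\tilde\rho^0_t(Y\wedge Y')$ and $b=\tilde\rho^0_t(Y\vee Y')$. Since $V_{t+1}$ is local and decreasing, it exchanges $\wedge$ and $\vee$. Submodularity of both one-step maps therefore gives
\[
a\le y\le y'\le b,\qquad a+b\le y+y',\qquad V_t(a)+V_t(b)\le V_t(y)+V_t(y').
\]
On $\{a<y\}$, the first two relations imply $V_t(y)+V_t(y')<V_t(a)+V_t(b)$, because $V_t$ is strictly convex and strictly decreasing. Hence $a=y$. By \eqref{strict}, $Y\wedge Y'=Y$, as required.

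\emph{Step 3: The limit.} On $U$ we have $|\tilde\cE^i_0-\cE_i|\le T\eta$. The nested family $\xi^\eta_\alpha=\xi_0((\alpha+T\eta)\wedge1)$ thus satisfies
\[
\cE_0[\xi^\eta_\alpha]\le\alpha+2T\eta,\qquad\cE_1[1-\xi^\eta_\alpha]\le\beta(\alpha)+(2T+1)\eta .
\]
The functionals $\cE_i$ are weak$^*$ lower semicontinuous. Any cluster point in $\cN$ as $\eta\downarrow0$ is therefore uniformly optimal.
\end{proof}

\begin{remark}
Here too a least favorable pair may be missing. Let $P$ describe two fair coin tosses. Under the alternative, let the first toss show heads with probability $\theta\in[1/2,2/3]$. Let the second be fair after heads, and show heads with probability $9/10$ after tails. Condition \eqref{submodular} holds, as it does for every set of priors on two outcomes. The quantity $E[-\log D^Q_T]$ is minimal only at $\theta=1/2$, where $E[D^Q_T\log D_T^Q]$ has a negative derivative in $\theta$. The argument of Proposition \ref{nolfp} applies.
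\end{remark}

\subsection{Constrained optimization under quadratic $g$-expectations}

We return to the Brownian filtration and to the problem
\begin{equation}\label{lsxproblem}
\inf\big\{\cE_f[h(\xi)]\ :\ X\le\xi\le Y,\ \cE_g[\xi]\le\pi\big\}
\end{equation}
of \cite{lsx}, where $X\le Y$ are bounded. We impose Assumptions 2.1--2.3 of that paper. Thus $f$ and $g$ are random generators of quadratic growth that vanish at $z=0$, with Lipschitz first derivatives and bounded derivatives in $y$. The random function $h$ has a bounded Lipschitz derivative, and $h(0)$ is bounded. We also assume that $h$ is strictly decreasing.

For bounded terminal values, the two backward equations have unique solutions with a continuous bounded first component. They satisfy the strict comparison theorem and are stable under bounded almost sure convergence \cite{be,kobylanski,my}. Let $\Pi$ be the set of budgets $\pi\in(\cE_g[X],\cE_g[Y])$ for which \eqref{lsxproblem} has a solution. For $\pi\in\Pi$, every solution satisfies $\cE_g[\xi]=\pi$ \cite[Proposition 2.11]{lsx}. If $f,g,h$ are convex, $\Pi$ is the whole interval \cite[Proposition 2.10]{lsx}.

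These functionals need not come from sets of priors. Continuity of the paths, however, permits a direct coalescence argument of the kind used for one-dimensional diffusions, for instance in \cite{hobson}. It needs neither convexity nor cash additivity.

\begin{proposition}\label{quadratic}
There are solutions $\xi^\pi$ of \eqref{lsxproblem}, $\pi\in\Pi$, such that $\xi^\pi\le\xi^{\pi'}$ whenever $\pi\le\pi'$.
\end{proposition}

\begin{proof}
For a claim $\xi$, write $y^\xi_t=\cE_g[\xi|\cF_t]$ and $w^\xi_t=\cE_f[h(\xi)|\cF_t]$. Let $\xi$ and $\xi'$ be solutions, possibly for different budgets. Let $\tau\le T$ be a stopping time, and let $A\in\cF_\tau$ be contained in $\{y^\xi_\tau=y^{\xi'}_\tau\}$. We claim that $\xi'I_A+\xi I_{A^c}$ is a solution for the budget of $\xi$.

This replacement leaves $y^\xi_\tau$ unchanged, and hence also the budget. If $A\cap\{w^{\xi'}_\tau<w^\xi_\tau\}$ had positive probability, replacing $\xi$ only on that event would strictly lower its cost. So this event is null. Exchanging $\xi$ and $\xi'$ gives $w^\xi_\tau=w^{\xi'}_\tau$ on $A$, which proves the claim.

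Suppose that ordered solutions $\xi^-\le\xi^+$ have been chosen for budgets $\pi^-<\pi^+$. Let $\xi$ be a solution for a budget strictly between them. Let $\tau$ be the first time that $y^\xi$ meets $y^{\xi^-}$ or $y^{\xi^+}$, and let $\tau=T$ if there is no meeting. Replace $\xi$ by $\xi^-$ where it meets the former at $\tau$, and by $\xi^+$ where it meets only the latter. By the claim, the result is again a solution. By continuity of the paths, it lies between $\xi^-$ and $\xi^+$. The same construction works with only one neighbor.

Choose a countable set $\Pi_0\subset\Pi$ that is dense in $\Pi$ and contains every point of $\Pi$ isolated from the right. Successive insertions give ordered solutions for all budgets in $\Pi_0$. For any other $\pi\in\Pi$, take $\pi_n\downarrow\pi$ in $\Pi_0$ and put $\xi^\pi=\lim_n\xi^{\pi_n}$. By stability, this claim has budget $\pi$, and its cost is the limit of the optimal costs at $\pi_n$. Each of these is at most the optimal cost at $\pi$. So $\xi^\pi$ is a solution, and the whole family is ordered.
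\end{proof}

For $X=0$, $Y=1$ and $h(x)=1-x$, this gives one nested family of optimal tests for any two convex quadratic generators of the above class. For the partial hedging problem of \cite{lsx}, the optimal hedges can be chosen so that additional capital never reduces the amount hedged.

\end{document}
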